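# The exact limit of universal consistency for kernel machines with missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** The doubly-robust kernel machine of Liu and Goldberg (2020) is universally consistent for the quadratic loss when the response is bounded, the propensity score is bounded away from zero, and one of two working models converges at the parametric rate. We determine how far such a theorem can be extended, allowing general convex losses, unbounded responses, and propensity scores that are merely positive. To each distribution $P$ we attach a number $\Gamma(P)\in[0,\infty]$. We construct a kernel machine whose limiting excess risk is at most $\Gamma(P)$ even if both working models are wrong, and is zero if either model converges at a prescribed rate, however slow. Conversely, for every $P$ with atomless covariates and conditional densities, any method that is consistent under strict positivity has limiting excess risk at least $\Gamma(P)$ at some relabeling of the covariates. This remains true if the method is supplied with two consistent working models of unspecified rate. Sharp moment thresholds follow for regression losses and for the logistic and exponential losses.

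**MSC2020 subject classifications:** Primary 62G20; secondary 62D10, 68T05.

**Keywords and phrases:** Kernel machines, missing responses, universal consistency, double robustness, weak overlap, calibration.

## 1. Introduction

We study prediction from a sample in which the covariates are always recorded and the responses are missing at random. A typical example is a survey of medical costs in which the chance of a reply depends on known characteristics of the patient. Costs have no natural upper bound, and some groups of patients almost never reply. With complete data, a finite second moment suffices for universally consistent regression (Stone, 1977). With missing responses, the best predictor is identified as soon as the propensity score is positive. We ask when it can be learned, and what working models contribute to this.

Three lines of work bear on the question. The first uses augmented inverse probability weighting (Robins et al., 1994). Liu and Goldberg (2020) built a kernel machine on this idea. Their main result, Theorem 4.2, gives universal consistency for the quadratic loss, bounded responses, and a propensity score bounded away from zero. It assumes an entropy bound, the convergence of both working models, and root-$n$ consistency of one of them. Sample splitting permits slower rates for the working models (Chernozhukov et al., 2018; Foster and Syrgkanis, 2023; Kennedy, 2023), but the resulting bounds need not vanish when both models are wrong.

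The second line treats the problem as one of covariate shift. For a bounded density ratio, unweighted kernel ridge regression needs no working model (Ma et al., 2023; Gogolashvili et al., 2023). For unbounded ratios, kernel methods have been analyzed under moment conditions on the ratio and regularity conditions on the target, with known weights (Ma et al., 2023; Feng et al., 2023; Liu and Guo, 2025) or estimated weights (Liu et al., 2026). Zamolodtchikov (2026) gives a minimax theory over smoothness classes. Closest to our setting, Sharpnack (2019) uses no smoothness. He proves that nearest neighbor imputation estimates a mean consistently under Hölder-conjugate moment conditions.

The third line gives negative results. Robins and Ritov (1997) showed that fine-scale dependence between the propensity score and the response rules out *uniformly* consistent estimation of a mean. See Aronow et al. (2021) for an exposition and Ben-David and Urner (2012) for related lower bounds in domain adaptation. The unfavorable distribution in these arguments changes with the sample size, so they do not settle consistency at a fixed distribution.

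Our first contribution is a kernel machine that is consistent in each of three situations:

- the propensity model is correct up to a constant factor;
- the outcome model is correct;
- both models are arbitrary, and a quantity $\Gamma(P)$, which we call the overlap defect, vanishes.

In the first two situations any prescribed rate of convergence suffices. The third already includes every distribution considered by Liu and Goldberg (2020). The machine clips a complete-case kernel machine at a recalibrated version of itself. The recalibration combines histogram binning (Zadrozny and Elkan, 2001) with subclassification on the propensity score (Rosenbaum and Rubin, 1984). Calibration has been linked to robustness before, for scalar parameters, by Kim et al. (2022) and van der Laan et al. (2024).

Our second contribution is a matching lower bound for each individual distribution. It identifies $\Gamma(P)$ as the smallest limiting excess risk that a universally consistent method can guarantee over the relabelings of $P$. One machine therefore succeeds whenever any such method can, in the spirit of Hanneke (2021). The same bound shows that double robustness is impossible without a prescribed rate. Its proof combines the fine-scale dependence of Robins and Ritov (1997) with a diagonal construction of the kind used for slow rates (Devroye, 1982). To our knowledge, the characterization is new for the quadratic loss as well.

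Section 2 sets out the model and defines $\Gamma(P)$. The machine is constructed in Section 3, and the two main theorems are stated in Section 4. Section 5 evaluates the criterion for common losses, and Section 6 discusses open questions. Appendix A contains the proofs.

## 2. Preliminaries

The covariate $X$ takes values in a compact set $\mathcal X\subset\mathbb R^\ell$ and has law $\mu$. The response $Y$ takes values in a Borel set $\mathcal Y\subset\mathbb R$, and $R\in\{0,1\}$ indicates whether it is observed. The data are independent copies of $(R,X,RY)$. The propensity score is $\pi^0(x)=P(R=1\mid X=x)$, and $L:\mathcal Y\times\mathbb R\to[0,\infty)$ is a measurable loss.

**Assumption 2.1.** *$R$ and $Y$ are conditionally independent given $X$.*

**Assumption 2.2.** *$\pi^0(X)>0$ almost surely, and $\mathrm EL(Y,0)<\infty$.*

Let $\mathcal P^+$ be the set of laws of $(R,X,Y)$ that satisfy these assumptions. Let $\mathcal P\subset\mathcal P^+$ consist of those for which $\pi^0$ is bounded away from zero. For compact $\mathcal Y$ and bounded $L(\cdot,0)$, $\mathcal P$ is the class of Liu and Goldberg (2020).

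**Assumption 2.3.** *$L(y,\cdot)$ is convex. There are $\alpha\in[1/2,1)$ and a nondecreasing function $C_L\ge1$ such that, with $W(y)=\{1+L(y,0)\}^\alpha$,*
$$|L(y,t)-L(y,t')|\le C_L(u)W(y)|t-t'|\qquad\text{for all }u>0\text{ and }t,t'\in[-u,u].$$

Assumption 2.3 is in force throughout. It covers the convex losses that are locally Lipschitz uniformly in $y$, and also $|y-t|^q$, $q\ge1$, on $\mathcal Y=\mathbb R$.

Write $H(x,t)=\mathrm E\{L(Y,t)\mid X=x\}$ and $e(x,t)=H(x,t)-\inf_sH(x,s)$. The excess risk of $f$ over the Bayes risk, and its complete-case counterpart, are
$$\mathcal E(f)=\mathcal E_P(f)=\int e(x,f(x))\,d\mu,\qquad \mathcal E_1(f)=\int\pi^0(x)e(x,f(x))\,d\mu .$$
By Assumption 2.1, $\mathcal E_1(f)$ differs from $\mathrm E\{RL(Y,f(X))\}$ by a constant. A method is *consistent at $P$* if its excess risk tends to zero in probability. It is *$\mathcal P$-universally consistent* if this holds at every $P\in\mathcal P$.

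Let $\mathcal H$ be the reproducing kernel Hilbert space of a universal kernel $k$ with $\|k\|_\infty\le1$ (Steinwart and Christmann, 2008). Its approximation error function is $A_2(\lambda)=\inf_{f\in\mathcal H}\{\lambda\|f\|_{\mathcal H}^2+\mathcal E(f)\}$.

**Definition 2.1.** *A measurable function $f$ with finitely many values is* cautious *if there is $\theta>1$ such that, for every $t\ne0$ with $\mu(f=t)>0$,*
$$\mathrm E\big[R\,1\{f(X)=t\}L(Y,\theta t)\big]<\mathrm E\big[R\,1\{f(X)=t\}L(Y,t)\big].\tag{2.1}$$
*The* overlap defect *of $P$ is*
$$\Gamma(P)=\lim_{\eta\downarrow0}\ \sup_{f\text{ cautious}}\ \int_{\{\pi^0<\eta\}}e(x,f(x))\,d\mu\ \in[0,\infty].$$

On each nonzero level set of a cautious function, the complete cases favor a prediction still farther from zero. The defect measures how much harm such predictions can do where responses are almost never seen. Clearly $\Gamma(P)=0$ on $\mathcal P$.

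By convexity, (2.1) persists when $\theta$ decreases toward one. It is therefore enough to verify it on each cell of a finite partition on whose cells $f$ is constant, with $\theta$ depending on the cell.

**Definition 2.2.** *Let $\mathbb G$ be the group of invertible $\mu$-preserving maps of $\mathcal X$, modulo null sets. For $\sigma\in\mathbb G$, the* relabeling *$P^\sigma$ is the law under which $X\sim\mu$ and $(R,Y)$ given $X=x$ has distribution $P(\cdot\mid X=\sigma x)$. We call $P$* regular *if $\mu$ has no atoms and the conditional laws of $Y$ given $X$ have densities with respect to a common $\sigma$-finite measure.*

Both discrete and continuous responses are allowed in a regular law. A function $f$ is cautious for $P$ exactly when $f\circ\sigma$ is cautious for $P^\sigma$, so $\Gamma(P^\sigma)=\Gamma(P)$.

## 3. Calibrated kernel machines with missing responses

Split the sample into two parts of size $n$, discarding one observation if necessary. Denote their empirical means by $\mathbb P_n$ and $\mathbb P_n'$.

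The working models are a propensity model $\widehat\pi:\mathcal X\to[0,1]$ and an outcome model $\widehat m:\mathcal X\to\mathbb R$. The latter estimates the optimal prediction, which is $\mathrm E(Y\mid X)$ for the quadratic loss. Both may be fitted in any way on the first part, or be nonrandom. The machine also uses $\lambda>0$, a fixed $M>0$, and positive integers $N$ and $u\ge M$. We write $[t]_a$ for the point of $[-a,a]$ nearest to $t$.

### 3.1. Complete-case kernel machines

From the first part, compute
$$\widehat g=\arg\min_{f\in\mathcal H}\ \lambda\|f\|_{\mathcal H}^2+\mathbb P_n\{RL(Y,f(X))\},\qquad g=[\widehat g]_u .\tag{3.1}$$
This makes $\mathcal E_1$ small. It does not by itself control $\mathcal E$, since large errors may occur where $\pi^0$ is small.

### 3.2. Calibration

Partition $\mathcal X$ into the level sets of the pair
$$\Big(\lfloor Ng(x)\rfloor,\ \big\lceil\log_2\max\{N^6\widehat\pi(x),1\}\big\rceil\Big).$$
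We call these sets cells. Let $\mathcal T=N^{-1}\mathbb Z\cap[-u,u]$. For each cell $A$, define
$$\widehat S_A(t)=\mathbb P_n'\big[R1_A(X)\{L(Y,t)-L(Y,0)\}\big],\qquad t_A\in\arg\min_{t\in\mathcal T}\big\{\widehat S_A(t)+N^{-4}|t|\big\}.\tag{3.2}$$
Let $\widehat h$ take the value $h_A=t_A-\operatorname{sign}(t_A)/N$ on $A$, where $\operatorname{sign}(0)=0$. The penalty and the step toward zero are designed to make $\widehat h$ cautious.

### 3.3. Calibrated kernel machines

For a function $h$, let $I_h(x)$ be the smallest interval containing $[-M,M]$ and $h(x)$. Let $\Pi_hg(x)$ be the point of $I_h(x)$ nearest to $g(x)$. We *accept* the outcome model if
$$\mathbb P_n'\big[R\{L(Y,\Pi_{\widehat m}g(X))-L(Y,g(X))\}\big]\le N^{-4}.\tag{3.3}$$
Set $\widetilde g=\Pi_{\widehat m}g$ in that case, and $\widetilde g=g$ otherwise. The *calibrated kernel machine* is
$$\widehat f=\Pi_{\widehat h}\,\widetilde g .\tag{3.4}$$
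Its computation requires one convex program and a one-dimensional search in each cell. No inverse probability weights are formed.

## 4. Theoretical results

### 4.1. Assumptions and conditions

Fix a sequence $r_n\to0$ with $1/n\le r_n\le1$. It is the accuracy asked of a working model, and it may decrease arbitrarily slowly.

**Condition 4.1.** *$\lambda=\lambda_n\to0$, and $\lambda_n^{-1/2}C_L(B\lambda_n^{-1/2})n^{\alpha-1}\to0$ for every $B>0$. For the quadratic loss, the second requirement is replaced by $n\lambda_n\to\infty$.*

**Condition 4.2.** *$N=\lceil r_n^{-(1-\alpha)/8}\rceil$, and $u=u_n\to\infty$ with $u^3C_L(u)=O(\log N)$.*

Both conditions can always be met, and neither involves $P$.

### 4.2. Theoretical results of the calibrated kernel machines

The first lemma uses standard arguments. Its last assertion is a leave-one-out bound of the type proved by Zhang (2003).

**Lemma 4.1.** *Let $P\in\mathcal P^+$. Under Condition 4.1, $\mathcal E_1(\widehat g)=o_p(1)$. For the quadratic loss and $n\lambda\ge1$,*
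$$\mathrm E\,\mathcal E_1(\widehat g)\le A_2(\lambda)+3\mathrm E(Y^2)/(n\lambda).$$

**Lemma 4.2.** *Let $P\in\mathcal P^+$ and let Conditions 4.1 and 4.2 hold. For arbitrary $\widehat\pi$, we have $\mathcal E_1(\widehat h)=o_p(1)$, and $\widehat h$ is cautious with probability tending to one.*

**Theorem 4.1.** *Let Conditions 4.1 and 4.2 hold, and let $P\in\mathcal P^+$.*

*(i) For arbitrary working models, $\mathcal E(\widehat f)\le\Gamma(P)+o_p(1)$.*

*(ii) Whatever the value of $\Gamma(P)$, we have $\mathcal E(\widehat f)=o_p(1)$ if either*
$$\mathcal E(\widehat m)=O_p(r_n),\tag{4.1}$$
*or, for some constant $\Lambda\ge1$, which need not be known,*
$$\int\big\{(\pi^0-\Lambda\widehat\pi)_++(\widehat\pi-\Lambda\pi^0)_+\big\}\,d\mu=O_p(r_n).\tag{4.2}$$

**Remark 4.1.** Part (i) shows that $\widehat f$ has the property asserted in Theorem 4.2 of Liu and Goldberg (2020), for general convex losses, with no entropy condition and no hypothesis on either working model. For the quadratic loss it needs only $n\lambda_n\to\infty$, whereas their condition is stronger than $\sqrt n\lambda_n\to\infty$. Part (ii) extends double robustness from $\mathcal P$ to all of $\mathcal P^+$. With $\Lambda=1$, condition (4.2) reads $\|\widehat\pi-\pi^0\|_{L_1(\mu)}=O_p(r_n)$. The incorrect model need not converge.

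In the bounded setting, the additional steps leave the clipped complete-case machine unchanged, so its learning rates carry over.

**Corollary 4.1.** *Let $L$ be the quadratic loss and $|Y|\le M$. Then $\widehat f=[\widehat g]_M$ for arbitrary working models. If also $\pi^0\ge2c>0$ and $A_2(\lambda)\le b\lambda^\gamma$ with $\gamma\in(0,1]$, then $\lambda=n^{-1/(\gamma+1)}$ gives*
$$\mathrm E\,\mathcal E(\widehat f)\le\frac{b+3M^2}{2c}\,n^{-\gamma/(\gamma+1)}.$$

For comparison, the exponent in Corollary 4.2 of Liu and Goldberg (2020) is less than $\gamma/(2\gamma+2)$.

### 4.3. Theoretical results for arbitrary learning methods

Consider a measurable method $F_n(D,\pi,m)$ that receives a sample $D$ of size $n$ and two working models. Call it *valid* if it is consistent at each law in $\mathcal P$ whenever $\pi$ is the true propensity score and $m$ is a fixed function with finitely many values.

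Every method that is doubly robust on $\mathcal P$ is valid. So is every $\mathcal P$-universally consistent method that ignores $(\pi,m)$, including one that fits its own working models. In the next theorem the method may depend on $P$.

**Theorem 4.2.** *Let $P\in\mathcal P^+$ be regular with $\Gamma(P)>0$, and let $F_n$ be valid. There are $\sigma\in\mathbb G$, nonrandom working models $(\pi_n,m_n)$, and sample sizes $n_1<n_2<\cdots$ with the following properties.*

*(i) Both working models are consistent at $P^\sigma$:*
$$\|\pi_n-\pi^0\circ\sigma\|_{L_1(\mu)}\to0,\qquad\mathcal E_{P^\sigma}(m_n)\to0 .$$

*(ii) For every $v<\Gamma(P)$, under sampling from $P^\sigma$,*
$$\Pr\big\{\mathcal E_{P^\sigma}\big(F_{n_i}(D,\pi_{n_i},m_{n_i})\big)>v\big\}\to1 .$$

Thus $O_p(r_n)$ cannot be replaced by $o_p(1)$ in Theorem 4.1(ii), for any method, even if both working models are required to be consistent.

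Define the *limiting excess risk* of a method at a law as the infimum of those $v\ge0$ for which the probability that the excess risk exceeds $v$ tends to zero, with $\inf\emptyset=\infty$. Theorems 4.1(i) and 4.2, together with $\Gamma(P^\sigma)=\Gamma(P)$, immediately give an exact formula.

**Corollary 4.2.** *For every regular $P\in\mathcal P^+$,*
$$\min_{F}\ \sup_{\sigma\in\mathbb G}\ \{\text{limiting excess risk of }F\text{ at }P^\sigma\}=\Gamma(P),$$
*where $F$ ranges over the $\mathcal P$-universally consistent methods based on the sample alone. The calibrated kernel machine, with any rule for fitting the working models, attains the minimum for all such $P$ simultaneously.*

## 5. Application to common loss functions

In this section $\mathcal X$ is uncountable and methods use the sample alone. Whenever a method with the stated property exists, the calibrated kernel machine is one, with arbitrary working models.

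### 5.1. Regression

Let $\mathcal Y=\mathbb R$, and let $L$ be a convex loss such that, for some $q\ge1$ and $c_0\ge1$,
$$c_0^{-1}|y-t|^q-1\le L(y,t)\le c_0(1+|y-t|^q).\tag{5.1}$$
The quadratic and expectile losses have $q=2$. The pinball, Huber, and $\epsilon$-insensitive losses have $q=1$.

**Corollary 5.1.** *Let $s\ge q$ and $\kappa\ge0$. There is a method that is consistent on $\mathcal P$ and at every $P\in\mathcal P^+$ with $\mathrm E|Y|^s<\infty$ and $\mathrm E\{\pi^0(X)^{-\kappa}\}<\infty$ if and only if*
$$\kappa(s-q)\ge q .$$

**Remark 5.1.** The criterion $\Gamma(P)=0$ is finer than any tail condition. For the quadratic loss, two regular laws with the same joint distribution of $(Y,\pi^0(X))$ can have defects $0$ and $\infty$. An example is given in Appendix A.7.

### 5.2. Classification

Let $\mathcal Y=\{-1,1\}$. Although the response is bounded, the answer depends on the loss.

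**Corollary 5.2.** *Let $\nu$ be a distribution on $(0,1]$. A method that is consistent on $\mathcal P$ and at every $P\in\mathcal P^+$ with $\pi^0(X)\sim\nu$ exists*

*(i) always, for the hinge and quadratic losses;*

*(ii) if and only if $\int\log(1/p)\,d\nu(p)<\infty$, for the logistic loss $\log(1+e^{-yt})$;*

*(iii) if and only if $\int p^{-1}\,d\nu(p)<\infty$, for the exponential loss $e^{-yt}$.*

## 6. Conclusion and discussion

The overlap defect determines the role of working models in universal consistency. When it vanishes, they are unnecessary. When it is positive and the law is regular, even two consistent models do not suffice for a valid method to be consistent at all relabelings, while one model with a prescribed rate does. The calibrated kernel machine handles both cases without knowing which one holds.

Three questions remain. The lower bound uses regularity, and we have not treated covariate laws with atoms or conditional laws without densities. We give no learning rates outside $\mathcal P$, where quantitative assumptions would be needed. Finally, the tuning sequences were chosen to simplify the proofs, and their choice in finite samples requires a separate study.

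## Appendix A: Proofs

### A.1. Elementary inequalities

Integrals are with respect to $\mu$ unless stated otherwise. Write $e(f)$ for $x\mapsto e(x,f(x))$, and put
$$e_a=\min_{|t|\le a}e(\cdot,t),\qquad Z_a=e(a)+e(-a),\qquad V=1+\mathrm EL(Y,0).$$
Then $Z_a$ is integrable and $\mathrm EW(Y)\le V^\alpha$. Dominated convergence gives $\int e_a\to0$ as $a\to\infty$.

A convex function on an interval is bounded by the larger of its values at the endpoints. The point $[t]_a$ lies between $t$ and any point of $[-a,a]$, and $\Pi_hg$ lies between $g$ and $h$. Hence
$$e([f]_a)\le e_a+\min\{Z_a,e(f)\},\qquad e(\Pi_hg)\le e(g)+e(h).\tag{A.1}$$
Likewise, if $f(x)\in I_h(x)$ for all $x$, then
$$e(f)\le e(h)+\min\{Z_M,e(f)\}.\tag{A.2}$$
For every $\eta>0$ we have $\int\min\{Z_a,e(f)\}\le\mathcal E_1(f)/\eta+\int_{\{\pi^0<\eta\}}Z_a$. Since $\pi^0>0$ almost everywhere, it follows for fixed $a$ that
$$\mathcal E_1(f_n)=o_p(1)\quad\Longrightarrow\quad\int\min\{Z_a,e(f_n)\}=o_p(1).\tag{A.3}$$

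Since $1/\alpha\le2$, Jensen's inequality gives
$$\mathrm E\Big\{\sum_{i=1}^nW(Y_i)^2\Big\}^{1/2}\le\mathrm E\Big\{\sum_{i=1}^nW(Y_i)^{1/\alpha}\Big\}^{\alpha}\le(nV)^\alpha.\tag{A.4}$$
By symmetrization, a function with $|\psi(R,X,Y)|\le CW(Y)$ therefore satisfies
$$\mathrm E|\mathbb P_n'\psi-\mathrm E\psi|\le2CV^\alpha n^{\alpha-1}.\tag{A.5}$$
We apply (A.5) conditionally on the first part of the sample. Condition 4.2 gives $n^{\alpha-1}\le r_n^{1-\alpha}=O(N^{-8})$.

### A.2. Proof of Lemma 4.1

*Proof.* Minimize $e(x,\cdot)$ over a fine grid in a long interval $[-a,a]$. By Assumption 2.3, this yields a function $f$ with finitely many values and arbitrarily small $\mathcal E(f)$. By Lusin's theorem and universality, $f$ is an almost everywhere limit of functions in $\mathcal H$ bounded by $a+1$. Dominated convergence gives $\inf_{\mathcal H}\mathcal E=0$. Consequently $\inf_{\mathcal H}\mathcal E_1=0$, and $A_2(\lambda)\to0$ as $\lambda\to0$.

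Let $\psi_f=R\{L(Y,f(X))-L(Y,0)\}$ and $\rho=(V/\lambda)^{1/2}$. Since $\lambda\|\widehat g\|_{\mathcal H}^2\le\mathbb P_nL(Y,0)$, we have $\|\widehat g\|_{\mathcal H}\le\rho$ with probability tending to one. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Chapter 4), and (A.4) give, with independent random signs $\varepsilon_i$,
$$\mathrm E\sup_{\|f\|_{\mathcal H}\le\rho}(\mathrm E\psi_f-\mathbb P_n\psi_f)\le\frac{2\rho C_L(\rho)}n\,\mathrm E\Big\|\sum_i\varepsilon_iW(Y_i)k(\cdot,X_i)\Big\|_{\mathcal H}\le2\rho C_L(\rho)V^\alpha n^{\alpha-1}.$$
Under the general form of Condition 4.1 this tends to zero. For fixed $f\in\mathcal H$, the definition of $\widehat g$ gives $\mathbb P_n\psi_{\widehat g}\le\lambda\|f\|_{\mathcal H}^2+\mathbb P_n\psi_f=\mathrm E\psi_f+o_p(1)$. Thus $\mathcal E_1(\widehat g)\le\mathcal E_1(f)+o_p(1)$ for every $f\in\mathcal H$, so $\mathcal E_1(\widehat g)=o_p(1)$.

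For the quadratic loss, take $n+1$ observations. Let $g^+$ minimize $\sum_{j\le n+1}R_j\{Y_j-f(X_j)\}^2+n\lambda\|f\|_{\mathcal H}^2$, and let $g^{(i)}$ be the minimizer with the $i$th term removed. Put $k_j=k(\cdot,X_j)$ and $\Sigma_i=n\lambda I+\sum_{j\ne i}R_jk_j\otimes k_j$. When $R_i=1$, the normal equations give
$$Y_i-g^{(i)}(X_i)=\{Y_i-g^+(X_i)\}\big(1+\langle k_i,\Sigma_i^{-1}k_i\rangle\big).$$
The last factor lies in $[1,1+1/(n\lambda)]$. Exchangeability and the minimizing property of $g^+$ yield, for a new observation $(R,X,Y)$,
$$\mathrm E\big[R\{Y-\widehat g(X)\}^2\big]\le\Big(1+\frac1{n\lambda}\Big)^2\inf_{f\in\mathcal H}\Big(\mathrm E\big[R\{Y-f(X)\}^2\big]+\lambda\|f\|_{\mathcal H}^2\Big).$$
The infimum is at most $\mathrm EY^2$, and it exceeds the minimal complete-case risk by at most $A_2(\lambda)$. For $n\lambda\ge1$ the prefactor is at most $1+3/(n\lambda)$. This proves the stated bound, and hence the first claim for the quadratic loss. □

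### A.3. Proof of Lemma 4.2

*Proof.* Let $S_A(t)=\int_A\pi^0\{e(t)-e(0)\}$, which is the conditional mean of $\widehat S_A(t)$. There are at most $K=O(uN\log N)$ cells. Let $\Omega_n$ be the event that $|\widehat S_A(t)-S_A(t)|\le N^{-5}/4$ for all cells $A$ and all $t\in\mathcal T$. By (A.5), Markov's inequality, and a union bound,
$$\Pr(\Omega_n^c)\le K|\mathcal T|\cdot2uC_L(u)V^\alpha n^{\alpha-1}\cdot4N^5=O(N^{-1}\log^2N)\to0 .$$

Work on $\Omega_n$. If $t\in\mathcal T$ and $|t|<|t_A|$, then $|t_A|-|t|\ge1/N$, and (3.2) gives
$$S_A(t_A)\le S_A(t)-\tfrac12N^{-4}(|t_A|-|t|).\tag{A.6}$$
If $h_A\ne0$, then $t_A/h_A>1$ and $S_A(t_A)<S_A(h_A)$. Hence $\widehat h$ is cautious. Convexity also gives
$$S_A(h_A)\le S_A(t)\quad\text{for every $t$ between $0$ and $h_A$}.\tag{A.7}$$

The function $\lfloor Ng\rfloor/N$ has a constant value $g_A\in\mathcal T$ on each cell. By (3.2), $S_A(t_A)\le S_A(g_A)+(u+1)N^{-4}$. For functions bounded by $u$, a uniform change of at most $1/N$ changes $\mathcal E_1$ by at most $C_L(u)V^\alpha/N$. Therefore
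$$\mathcal E_1(\widehat h)\le\mathcal E_1(g)+K(u+1)N^{-4}+2C_L(u)V^\alpha/N=\mathcal E_1(g)+o(1).$$
Finally, (A.1) and Lemma 4.1 give
$$\mathcal E_1(g)\le\mathcal E_1(\widehat g)+\int e_u=o_p(1).\tag{A.8}$$
□

### A.4. Proof of Theorem 4.1

*Proof.* Both $g$ and $\Pi_{\widehat m}g$ are bounded by $u$. By (A.5), the left side of (3.3) equals
$$\mathcal E_1(\Pi_{\widehat m}g)-\mathcal E_1(g)+o_p(N^{-4}).\tag{A.9}$$
Thus $\mathcal E_1(\widetilde g)\le\mathcal E_1(g)+o_p(1)$, whether or not the outcome model is accepted. By (A.1), (A.8), and Lemma 4.2, $\mathcal E_1(\widehat f)=o_p(1)$. Since $\widehat f(x)\in I_{\widehat h}(x)$, (A.2) and (A.3) give
$$\mathcal E(\widehat f)\le\mathcal E(\widehat h)+o_p(1).\tag{A.10}$$

*Case 1: arbitrary working models.* Whenever $\widehat h$ is cautious,
$$\mathcal E(\widehat h)\le\frac{\mathcal E_1(\widehat h)}\eta+\sup_{f\text{ cautious}}\int_{\{\pi^0<\eta\}}e(f).$$
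Apply Lemma 4.2 and then let $\eta\downarrow0$. With (A.10), this proves (i).

*Case 2: condition (4.1) holds.* By (A.1),
$$\mathcal E_1(\Pi_{\widehat m}g)-\mathcal E_1(g)\le\mathcal E(\widehat m)=O_p(r_n)=o_p(N^{-4}).$$
By (A.9), the outcome model is accepted with probability tending to one. In that event $\widetilde g(x)\in I_{\widehat m}(x)$. Since $\widehat f(x)$ lies between $0$ and $\widetilde g(x)$, it also belongs to $I_{\widehat m}(x)$. Now (A.2) and (A.3) give $\mathcal E(\widehat f)\le\mathcal E(\widehat m)+o_p(1)=o_p(1)$.

*Case 3: condition (4.2) holds.* Let $\Delta$ be the integrand in (4.2). Then
$$0\le\Delta\le1,\qquad\pi^0\le\Lambda\widehat\pi+\Delta,\qquad\widehat\pi\le\Lambda\pi^0+\Delta.$$
Put $\overline W(x)=\mathrm E\{W(Y)\mid X=x\}$. Hölder's inequality gives
$$\epsilon_n:=uC_L(u)\int\Delta\overline W\le uC_L(u)V^\alpha\Big(\int\Delta\Big)^{1-\alpha}=O_p(N^{-8}\log N).$$

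Work on $\Omega_n$. On a cell where $\widehat\pi\le N^{-6}$, every $t\in\mathcal T$ satisfies
$$|S_A(t)|\le|t|\big\{\Lambda C_L(u)V^\alpha N^{-6}+\epsilon_n\big\}.$$
With probability tending to one, the term in braces is less than $N^{-4}/2$. Then (A.6) with $t=0$ forces $t_A=h_A=0$ on all these cells.

On any other cell, $p<\widehat\pi\le2p$ for some $p\ge N^{-6}$. Let $\widetilde e(t)=e(t)-e_u$, so that $0\le\widetilde e(t)\le2uC_L(u)\overline W$ for $|t|\le u$. Fix $a>0$. Using (A.7) in the second step,
$$\begin{aligned}
p\int_A\widetilde e(h_A)&\le\Lambda\int_A\pi^0\widetilde e(h_A)+\int_A\Delta\widetilde e(h_A)\\
&\le\Lambda\int_A\pi^0\widetilde e([h_A]_a)+\int_A\Delta\widetilde e(h_A)\\
&\le2\Lambda^2p\int_A\widetilde e([h_A]_a)+4\Lambda uC_L(u)\int_A\Delta\overline W .
\end{aligned}$$
Divide by $p$ and sum over these cells. On the cells with $\widehat\pi\le N^{-6}$ we have $h_A=[h_A]_a=0$. Hence, with probability tending to one,
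$$\mathcal E(\widehat h)\le\int e_u+2\Lambda^2\mathcal E([\widehat h]_a)+4\Lambda N^6\epsilon_n .$$
By (A.1), (A.3), and Lemma 4.2, the right side is at most $2\Lambda^2\int e_a+o_p(1)$. Letting $a\to\infty$ shows that $\mathcal E(\widehat h)=o_p(1)$, and (A.10) completes the proof. □

### A.5. Proof of Corollary 4.1

*Proof.* Each $\widehat S_A$ is nondecreasing on $[M,\infty)$ and nonincreasing on $(-\infty,-M]$. If $t_A\ne0$, then (3.2) gives $\widehat S_A(t_A)<\widehat S_A(h_A)$. Hence $|h_A|\le M$ on every cell. Thus $I_{\widehat h}=[-M,M]\subset I_{\widehat m}$, and $\widehat f=[\widehat g]_M$. Clipping at $M$ does not increase the loss, so $\mathcal E(\widehat f)\le\mathcal E_1(\widehat g)/(2c)$. Apply Lemma 4.1. □

### A.6. Proof of Theorem 4.2

We use the following standard facts about an atomless standard Borel probability space (Halmos, 1956; Kechris, 1995, Section 17).

- With the weak topology, $\mathbb G$ is a completely metrizable topological group. A neighborhood base at the identity consists of the sets $\{\sigma:\max_j\mu(\sigma G_j\triangle G_j)<\epsilon\}$, where $\{G_j\}$ is a finite Borel partition and $\epsilon>0$.
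- For $\phi\in L_1(\mu)$, the map $\sigma\mapsto\phi\circ\sigma$ is continuous from $\mathbb G$ into $L_1(\mu)$.
- The space carries an invertible mixing transformation, and finite products of mixing transformations are mixing.

By regularity, $(R,RY)$ given $X=x$ has a jointly measurable density $p(x,z)$ with respect to a $\sigma$-finite measure $\xi$. Under $P^\sigma$ this density is $p(\sigma x,z)$. The second fact and dominated convergence in $z$ show that the law of one observation is continuous in $\sigma$ in total variation. So, for every event $E$ determined by $n$ observations, $\sigma\mapsto\Pr_{P^\sigma}(E)$ is continuous.

The main step finds, inside any open set of relabelings, laws that imitate a misleading member of $\mathcal P$.

**Lemma A.1.** *Let $P\in\mathcal P^+$ be regular, let $0<v<\Gamma(P)$, and let $\mathcal O\subset\mathbb G$ be nonempty and open. There are $\bar P\in\mathcal P$ with covariate law $\mu$, a number $\delta>0$, an open set $\mathcal O'\subset\mathcal O$, and a sequence $\sigma_l\in\mathcal O'$ such that:*

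*(a) for every $n$ and every event $E$ determined by $n$ observations, $\Pr_{P^{\sigma_l}}(E)\to\Pr_{\bar P}(E)$ as $l\to\infty$;*

*(b) for every $\sigma\in\mathcal O'$ and every measurable $h$, $\mathcal E_{\bar P}(h)\le\delta$ implies $\mathcal E_{P^\sigma}(h)>v$.*

*Proof.* Since $(P^{\sigma_0})^\sigma=P^{\sigma_0\circ\sigma}$ and $\Gamma$ is invariant, we may assume that $\mathcal O$ contains the identity. It then contains a basic neighborhood given by some $\{G_j\}$ and $\epsilon$.

*Step 1: a harmful set.* Choose $\eta$ so small that $2\mu(\pi^0<\eta)<\epsilon$ and $v+\int_{\{\pi^0<\eta\}}e(0)<\Gamma(P)$. There is a cautious $f$ such that
$$\int_{\{\pi^0<\eta\}}e(f)>v+\int_{\{\pi^0<\eta\}}e(0).$$
Define
$$B=\{\pi^0<\eta,\ e(f)>e(0)\},\qquad\phi=e(f)1_B .$$
Then $\int\phi=v+2\omega$ for some finite $\omega>0$. For $x\in B$ we have $f(x)\ne0$, and by convexity
$$s\mapsto e(x,sf(x))\ \text{ is strictly increasing on }[1,\infty).\tag{A.11}$$

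*Step 2: a partition.* Let $\theta$ be as in (2.1), and put $d=\pi^0\{e(f)-e(\theta f)\}$. Then $d<0$ almost everywhere on $B$. For each nonzero value $t$ that $f$ takes with positive probability, let $U_{t,j}=G_j\cap\{f=t,\ d>0\}$. Since $\int_{\{f=t\}}d>0$,
$$\sum_j\int_{U_{t,j}}d>\int_{B\cap\{f=t\}}|d| .$$
As $\mu$ has no atoms, we can split $B\cap\{f=t\}$ into sets $B_{t,j}$ with $\int_{B_{t,j}}|d|$ proportional to $\int_{U_{t,j}}d$. Put
$$C_{t,j}=U_{t,j}\cup B_{t,j},\qquad C_{0,j}=G_j\setminus(B\cup\{d>0\}).$$
After null sets are discarded, these sets form a finite partition $\mathcal C$, and
$$\int_{C_{t,j}}d>0\qquad(t\ne0).\tag{A.12}$$
The union of the sets $C_{t,j}$ over all $t$, including $t=0$, differs from $G_j$ only within $B$. A map $\sigma$ that preserves each member of $\mathcal C$ therefore satisfies $\mu(\sigma G_j\triangle G_j)\le2\mu(B)<\epsilon$, and so belongs to $\mathcal O$.

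*Step 3: the misleading law.* Under $\bar P$, let $X\sim\mu$. Given $X=x\in C\in\mathcal C$, let $R$ and $Y$ be independent, where $R$ has mean $\mu(C)^{-1}\int_C\pi^0$ and $Y$ has law $P(Y\in\cdot\mid R=1,X\in C)$. Because $\mathcal C$ is finite, $\bar P\in\mathcal P$. Its observed-data density is the average of $p(\cdot,z)$ over the member of $\mathcal C$ containing $x$.

Let $T\in\mathbb G$ preserve each member of $\mathcal C$ and be mixing on it. Set $\sigma_l=T^l$. The product map $T\times\cdots\times T$ is mixing on each product of members of $\mathcal C$. Hence, for $\xi^n$-almost every $\mathbf z$,
$$\int1_E(\mathbf x,\mathbf z)\prod_{i=1}^np(T^lx_i,z_i)\,d\mu^n(\mathbf x)$$
converges to the same integral with the averaged densities. It is bounded by $\prod_i\int p(x,z_i)\,d\mu(x)$, which is $\xi^n$-integrable. Dominated convergence proves (a).

*Step 4: the risk bound.* On $C=C_{t,j}$ with $t\ne0$, the conditional risk under $\bar P$ is
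$$\bar H_C(s)=\int_C\pi^0H(\cdot,s)\Big/\int_C\pi^0.$$
By (A.12), $\bar H_C(t)-\bar H_C(\theta t)\ge c_1$ for a constant $c_1>0$ common to these finitely many sets. By convexity, any $s$ with $s/t<1$ has conditional excess risk at least $c_1$ under $\bar P$. If $\mathcal E_{\bar P}(h)\le\delta$, the set
$$J=\bigcup_{t\ne0,\,j}\{x\in C_{t,j}:h(x)/t<1\}$$
therefore has measure at most $\delta/c_1$. Choose $\delta$ so that the integral of $\phi$ over any set of measure at most $\delta/c_1$ is at most $\omega$.

If $x\in C_{t,j}\setminus J$ and $\sigma x\in B_{t,j}$, then (A.11) gives $e(\sigma x,h(x))\ge\phi(\sigma x)$. Hence, for every $\sigma\in\mathbb G$,
$$\mathcal E_{P^\sigma}(h)=\int e(\sigma x,h(x))\,d\mu\ge\Phi(\sigma)-\int_J\phi\circ\sigma\ge\Phi(\sigma)-\omega,$$
where $\Phi(\sigma)=\sum_{C\in\mathcal C}\int_C(\phi1_C)\circ\sigma$. The function $\Phi$ is continuous, and $\Phi(\sigma_l)=\int\phi=v+2\omega$. The open set $\mathcal O'=\{\sigma\in\mathcal O:\Phi(\sigma)>v+\omega\}$ contains every $\sigma_l$ and satisfies (b). □

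*Proof of Theorem 4.2.* Fix a complete metric on $\mathbb G$ and positive numbers $v_i$ that increase strictly to $\Gamma(P)$. Start with $\mathcal O_0=\mathbb G$ and $n_0=0$.

Suppose that a nonempty open set $\mathcal O_{i-1}$ has been constructed. Pick a point of it. As in Appendix A.2, choose a function $m^{(i)}$ with finitely many values whose excess risk at the corresponding law is less than $1/i$. By continuity of composition, the point has an open neighborhood $\mathcal U_i$ of diameter at most $1/i$, with closure contained in $\mathcal O_{i-1}$, such that
$$\mathcal E_{P^\sigma}(m^{(i)})<1/i,\qquad\|\pi^0\circ\sigma-\pi^0\circ\sigma'\|_{L_1(\mu)}\le1/i\qquad(\sigma,\sigma'\in\mathcal U_i).\tag{A.13}$$

Apply Lemma A.1 to $\mathcal U_i$ and $v_i$, obtaining $\bar P_i$, $\delta_i$, $\mathcal U_i'$, and a sequence $(\sigma_l)$. Let $\pi^{(i)}$ be the propensity score of $\bar P_i$. Part (a) with $n=1$ shows that $\pi^0\circ\sigma_l\to\pi^{(i)}$ weakly in $L_1(\mu)$. By weak lower semicontinuity of the norm,
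$$\|\pi^{(i)}-\pi^0\circ\sigma\|_{L_1(\mu)}\le1/i\qquad(\sigma\in\mathcal U_i).\tag{A.14}$$

Because $F_n$ is valid, there is $n_i>n_{i-1}$ such that the event
$$E_i=\big\{\mathcal E_{\bar P_i}\big(F_{n_i}(D,\pi^{(i)},m^{(i)})\big)\le\delta_i\big\}$$
has probability greater than $1-1/i$ under $\bar P_i$. Define
$$\mathcal O_i=\{\sigma\in\mathcal U_i':\Pr\nolimits_{P^\sigma}(E_i)>1-1/i\}.$$
This set is open by continuity, and it is nonempty by part (a). This completes the induction.

By completeness, the nested closures of the sets $\mathcal U_i$ have a common point $\sigma$, and this point belongs to every $\mathcal O_i$. Put $(\pi_n,m_n)=(\pi^{(i)},m^{(i)})$ for $n_{i-1}<n\le n_i$. Then (A.13) and (A.14) give assertion (i). Under $P^\sigma$, the event $E_i$ has probability greater than $1-1/i$. On that event the excess risk at $P^\sigma$ exceeds $v_i$, by part (b). This proves assertion (ii). □

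### A.7. Proof of Corollary 5.1

*Proof.* Below, $C$ denotes constants that depend only on $c_0$, $q$, and $s$. We first verify Assumption 2.3. With $\rho=1+u+|y|$, convexity and nonnegativity bound the absolute slopes of $L(y,\cdot)$ on $[-u,u]$ by
$$\max_\pm L(y,\pm(u+\rho))/\rho\le C(1+u)^{q-1}(1+|y|)^{q-1}.$$
By (5.1), the assumption holds with $\alpha=\max(1/2,1-1/q)$.

Suppose that $\kappa(s-q)\ge q$, and let $f$ be cautious. By convexity, the complete-case risk of $t$ on $\{f=t\}$ is at most that of $0$. By (5.1), $|t|^q\le C\{1+|Y|^q+L(Y,t)\}$. Hence, on level sets of positive probability,
$$|t|^q\le C\,\mathrm E\{1+|Y|^q\mid R=1,f(X)=t\}.$$
Jensen's inequality yields $\int\pi^0|f|^s\le C(1+\mathrm E|Y|^s)$. By Hölder's inequality,
$$\int_{\{\pi^0<\eta\}}|f|^q\le\Big(\int\pi^0|f|^s\Big)^{q/s}\Big(\int_{\{\pi^0<\eta\}}(\pi^0)^{-q/(s-q)}\Big)^{1-q/s}.$$
Since $q/(s-q)\le\kappa$, this tends to zero as $\eta\downarrow0$, uniformly in $f$. Also $e(x,t)\le C\{1+\mathrm E(|Y|^q\mid X=x)+|t|^q\}$. Thus $\Gamma(P)=0$, and Theorem 4.1(i) applies.

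Suppose instead that $\kappa(s-q)<q$. Choose $s'>s$ with $\kappa(s'-q)<q$. Let $y_j=2^j$ and $\epsilon=2^{-q-1}c_0^{-2}$. For an atomless $\mu$, take disjoint sets $U_j,B_j$, $j\ge2$, with $\mu(U_j)=y_j^{-s'}$ and $\mu(B_j)=y_j^{-q}$. Put $Y=y_j$ on $U_j$ and $Y=0$ elsewhere. Put $\pi^0=\epsilon y_j^{q-s'}$ on $B_j$ and $\pi^0=1$ elsewhere. This law is regular, and both moment conditions hold because the corresponding series are geometric.

We have $\int_{B_j}\pi^0=\epsilon\int_{U_j}\pi^0$. For large $j$, (5.1) gives
$$L(y_j,y_j)+\epsilon L(0,y_j)<L(y_j,y_j/2).$$
Consider the function equal to $y_j/2$ on $U_j\cup B_j$ for $j_0\le j\le j_1$, and to zero elsewhere. For large $j_0$ it is cautious with $\theta=2$. Moreover,
$$\int_{B_j}e(y_j/2)\ge c_0^{-1}2^{-q}-(1+c_0)y_j^{-q}.$$
Given $\eta$, take $j_0$ so large that $\pi^0<\eta$ on these $B_j$, and let $j_1\to\infty$. It follows that $\Gamma(P)=\infty$. Relabeling preserves both moments, so Theorem 4.2 completes the proof. □

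For Remark 5.1, take the quadratic loss, with $c_0=1$, and modify this example so that $Y=\pm y_j$ with equal probabilities on $U_j$. If the sign is independent of $X$, the regression function vanishes. Every cautious function is then zero almost everywhere, and $\Gamma=0$. If the sign is determined by splitting $U_j$ into halves $U_j^\pm$, the complete-case mean on $U_j^+\cup B_j$ is $4y_j/5>y_j/2$. The construction above, with $U_j^+$ in place of $U_j$ and $\theta=8/5$, gives $\Gamma=\infty$.

### A.8. Proof of Corollary 5.2

*Proof.* For the hinge and quadratic losses, $L(y,\theta t)\ge L(y,t)$ when $|t|\ge1$ and $\theta>1$. A cautious $f$ therefore has $e(f)\le Z_1$ almost everywhere, so $\Gamma(P)=0$.

Let $\beta=1$ for the logistic loss and $\beta=1/2$ for the exponential loss. For $a_+,a_->0$, the function $t\mapsto a_+L(1,t)+a_-L(-1,t)$ is strictly convex, with minimizer $\beta\log(a_+/a_-)$. For cautious $f$ and $t\ne0$, it follows that
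$$\exp(|t|/\beta)\,P(R=1,f(X)=t,Yt<0)\le P(R=1,f(X)=t,Yt>0).$$
Put $\zeta=\max\{-Yf(X),0\}$ and $Q=\pi^0(X)\exp(\zeta/\beta)$. Summing over $t$ gives $\mathrm EQ\le2$. For the logistic and exponential losses, respectively,
$$L(Y,f(X))\le\log\{2/\pi^0(X)\}+Q^{1/2},\qquad L(Y,f(X))\le\pi^0(X)^{-1/2}Q^{1/2}.$$
Under the stated integrability conditions, the Cauchy–Schwarz inequality shows that $\mathrm E[L(Y,f(X))1\{\pi^0(X)<\eta\}]\to0$ uniformly over cautious $f$. Hence $\Gamma(P)=0$, and Theorem 4.1(i) gives sufficiency.

For necessity, take an atomless $\mu$ and a function $\pi^0$ with law $\nu$. Choose $p_0>0$ with $w=\mu(\pi^0\ge p_0)>0$. Put $Y=1$ on $\{\pi^0\ge p_0\}$ and $Y=-1$ elsewhere. Let $B_j=\{2^{-j-1}<\pi^0\le2^{-j}\}$ and $b_j=\mu(B_j)$.

Given $\eta$, choose $j_0$ with $2^{-j_0}<\min(\eta,p_0)$, and consider the indices $j_0\le j\le j_1$ with $b_j>0$. For positive $w_j$ with $\sum_jw_j\le w$, choose disjoint sets $U_j\subset\{\pi^0\ge p_0\}$ of measure $w_j$. The complete-case odds of $Y=1$ on $U_j\cup B_j$ are at least $o_j=p_0w_j2^j/b_j$. The function $f$ equal to $(\beta\log o_j-1)_+$ on $U_j\cup B_j$, and to zero elsewhere, is therefore cautious. On $B_j$ we have $e(x,t)=L(-1,t)$.

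For the logistic loss, take $w_j=wb_j$. Then
$$\int_{\{\pi^0<\eta\}}e(f)\ge\sum_{j=j_0}^{j_1}b_j\{j\log2+\log(p_0w)-1\}.$$
For the exponential loss, take $w_j=w2^jb_j/Z$, where $Z=\sum_{j=j_0}^{j_1}2^jb_j$. Then
$$\int_{\{\pi^0<\eta\}}e(f)\ge\exp(-1)\sum_jb_jo_j^{1/2}=\exp(-1)(p_0wZ)^{1/2}.$$
If the corresponding integral against $\nu$ is infinite, the lower bound diverges as $j_1\to\infty$. Thus $\Gamma(P)=\infty$. The law is regular and its relabelings preserve $\nu$, so Theorem 4.2 applies. □

## References

P. M. Aronow, J. M. Robins, T. Saarinen, F. Sävje, and J. Sekhon. Nonparametric identification is not enough, but randomized controlled trials are. arXiv:2108.11342, 2021.

S. Ben-David and R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. In *Algorithmic Learning Theory*, 2012.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21:C1–C68, 2018.

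L. Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 4:154–157, 1982.

X. Feng, X. He, C. Wang, C. Wang, and J. Zhang. Towards a unified analysis of kernel-based methods under covariate shift. arXiv:2310.08237, 2023.

D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 51:879–908, 2023.

D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris, and M. Filippone. When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020, 2023.

P. R. Halmos. *Lectures on Ergodic Theory*. Mathematical Society of Japan, Tokyo, 1956.

S. Hanneke. Learning whenever learning is possible: Universal learning under general stochastic processes. *Journal of Machine Learning Research*, 22, 2021.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, New York, 1995.

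E. H. Kennedy. Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics*, 17:3008–3049, 2023.

M. P. Kim, C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold. Universal adaptability: Target-independent inference that competes with propensity scoring. *Proceedings of the National Academy of Sciences*, 119, 2022.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, Berlin, 1991.

R.-R. Liu, J. Fan, L. Shi, and Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.

R.-R. Liu and Z.-C. Guo. Spectral algorithms in misspecified regression: Convergence under covariate shift. arXiv:2509.05106, 2025.

T. Liu and Y. Goldberg. Kernel machines with missing responses. *Electronic Journal of Statistics*, 14:3766–3820, 2020.

C. Ma, R. Pathak, and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 51:738–761, 2023.

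J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866, 1994.

P. R. Rosenbaum and D. B. Rubin. Reducing bias in observational studies using subclassification on the propensity score. *Journal of the American Statistical Association*, 79:516–524, 1984.

J. Sharpnack. Weak consistency of the 1-nearest neighbor measure with applications to missing data. arXiv:1902.02408, 2019.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, New York, 2008.

C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5:595–620, 1977.

L. van der Laan, A. Luedtke, and M. Carone. Doubly robust inference via calibration. arXiv:2411.02771, 2024.

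B. Zadrozny and C. Elkan. Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. In *International Conference on Machine Learning*, 2001.

P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.

T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15:1397–1437, 2003.
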